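\documentclass[aps,pra,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}

\usepackage{bm}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\MC}{\mathfrak M_\epsilon^{\mathrm C}}
\newcommand{\MQ}{\mathfrak M_\epsilon^{\mathrm{CQ}}}
\newcommand{\MS}{\mathfrak M_{\epsilon,\mathrm{SR}}^{\mathrm{EACC}}}
\newcommand{\fc}{\mathsf c}
\newcommand{\fs}{\mathsf s}
\newcommand{\fC}{\mathsf C}
\newcommand{\fS}{\mathsf S}

\begin{document}

\title{Optimal Quantum Advantage in Privacy-Preserving Hypothesis Testing\\
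with a Fixed Number of Entangled Qubit Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Entanglement shared between users and a server improves the error exponents of locally private hypothesis testing, even if all messages are classical.
For smoothed point-mass hypotheses on $v\ge3$ symbols, Jung, Nam, and Lee showed that one entangled qubit pair and one bit per user beat the best classical mechanism by a factor between $5/4$ and $3/2$ in the high-privacy limit.
They left open the optimal tradeoff at a fixed local dimension.
We prove a converse that holds for every local dimension, shared state, and message length, with shared randomness allowed.
It shows that the optimal factor with $\ell$ qubit pairs per user is exactly $(2\ell+1)/(\ell+1)$ whenever $2\ell+2$ divides $v$, and tends to this value as $v$ grows.
This holds for both asymmetric and symmetric testing, and a one-bit protocol attains it.
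For a single pair we determine the optimal factor for every alphabet: it is $3/2-2/v^2$ if $v\equiv2\pmod4$, and $3/2$ otherwise.
We also show that $\lceil v/2\rceil-1$ pairs are necessary and sufficient to match unrestricted quantum mechanisms.
The converse rests on a sharp variance bound for Hermitian matrices under a diameter constraint, which we derive from the entropy growth of a quantum Markov semigroup.
\end{abstract}

\maketitle

\section{Introduction}

Local differential privacy (LDP)~\cite{kasiviswanathan2011,duchi2013} lets a server draw statistical conclusions from users who do not trust it.
Each user reports a randomized message whose distribution depends only weakly on the private datum.
The best performance compatible with a given privacy level is called the privacy--utility tradeoff (PUT).

The PUT can improve when the report is a quantum state subject to quantum local differential privacy (QLDP)~\cite{yoshida2020}.
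Nam, Park, Lee, and Bae~\cite{nam2025} found such an advantage in testing smoothed point-mass distributions on small alphabets.
Yoshida~\cite{yoshida2026} then determined the classical and quantum PUTs for these problems in the high-privacy limit.
Their ratio tends to $2$ as the alphabet size $v$ grows, and the optimal mechanisms in that work use about $v/2$ qubits per user.

Jung, Nam, and Lee~\cite{jnl2026} replaced quantum messages by entanglement-assisted classical communication (EACC).
They showed that one bit per user achieves the unrestricted quantum PUT in the high-privacy limit if each user shares $\lceil(v-1)/2\rceil$ qubit pairs with the server.
Their main result is that one bit and a single pair already give a ratio $f_0(v)\ge5/4$ over the classical PUT, with $f_0(v)\to3/2$.
This is an achievability result, and they posed the optimal PUT at fixed local dimension and message size as an open problem.
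The only upper bound in Refs.~\cite{yoshida2026,jnl2026} is the unrestricted one.
It does not decide whether a single pair can exceed $3/2$, or how many pairs are needed to approach $2$.

We answer both questions.
With $\ell$ qubit pairs per user and shared randomness, the optimal ratio is
\begin{equation}\label{eq:headline}
 \frac{2\ell+1}{\ell+1}=2-\frac1{\ell+1}
\end{equation}
for every $v$ divisible by $2\ell+2$, and also in the limit $v\to\infty$.
Thus one, two, and three pairs give $3/2$, $5/3$, and $7/4$.
One bit of communication attains these values, and neither longer messages nor other shared states can exceed them.
For $\ell=1$ we find the optimum for every $v$.
It is strictly larger than $f_0(v)$ for every $v\ge5$ not divisible by four, and its smallest value over $v\ge3$ is $13/9$.

Our protocols combine known ingredients.
The binary measurements and the random permutation of inputs are those of Ref.~\cite{jnl2026}.
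We apply them to a regular simplex of matrices spanned by anticommuting observables, the structure that underlies Radon--Hurwitz fusion frames~\cite{fickus2025} and Yoshida's mechanisms.
When the inputs cannot be divided equally among the vertices, we translate the simplex instead of deforming it.

Most of the work lies in the converse.
As in Ref.~\cite{yoshida2026}, the error exponents are governed by a quadratic form.
We must therefore bound the variance of a family of $d\times d$ Hermitian matrices whose diameter in operator norm is at most one.
The Euclidean version of this question is answered by H.~W.~E.~Jung's classical inequality (see Ref.~\cite{lim2022}).
Its refinement to a fixed number of points was conjectured by Witsenhausen~\cite{witsenhausen1974} and proved by Benassi and Malagoli~\cite{benassi2008}.
The Euclidean bound suffices for qubits.
In general, we show that the matrices obey Jung's variance bound for a space of only $2\log_2d+1$ dimensions.
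Matrices of nearly maximal variance approximately anticommute, and dimension bounds for approximately anticommuting observables are known from nonlocal games and metric embeddings~\cite{slofstra2011,ostrev2018,regev2019}.
To obtain Eq.~\eqref{eq:headline} we need such a bound with the exact constant, for nonunitary observables and for states that are not maximally mixed.
We prove it by an entropy argument.

Sec.~\ref{sec:prelim} defines the testing problems, and Sec.~\ref{sec:model} describes the EACC model and the earlier qubit result.
Sec.~\ref{sec:summary} states our results, Sec.~\ref{sec:main} proves them, and Sec.~\ref{sec:conclusion} lists the cases that remain open.
The appendices contain the proofs of four lemmas.

\section{Testing Problems and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $[v]:=\{1,\ldots,v\}$.
Hilbert spaces are finite dimensional, $\|\cdot\|$ is the operator norm, and $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices.
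Logarithms without a subscript are natural.
We write $\Ent(\rho):=-\Tr\rho\log\rho$ for the von Neumann entropy, and
\begin{equation}
 D(\rho\Vert\rho'):=\Tr\rho(\log\rho-\log\rho'),\qquad
 C(\rho,\rho'):=-\log\min_{s\in[0,1]}\Tr\rho^s\rho'^{\,1-s}
\end{equation}
for the relative entropy and the Chernoff information.

For an integer $N\ge2$, divide $[v]$ into $N$ possibly empty classes whose sizes $v_1,\ldots,v_N$ differ by at most one.
The number of unordered pairs lying in different classes is the Tur\'an number
\begin{equation}\label{eq:turan}
 \tau_N(v):=\frac12\Bigl(v^2-\sum_jv_j^2\Bigr)
 =\frac{v^2}2\Bigl(1-\frac1N\Bigr)-\frac{s(N-s)}{2N},
 \qquad s:=v\bmod N.
\end{equation}
In particular, $\tau_2(v)=\lfloor v/2\rfloor\lceil v/2\rceil$.
Also, $\tau_N(v)\le\binom v2$, with equality if $v\le N$.

\subsection{Hypotheses and Error Exponents}

We use the setting of Refs.~\cite{nam2025,yoshida2026,jnl2026}.
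The users hold independent samples from a distribution on $[v]$, where $v\ge2$.
Fix $\eta\in(0,1]$, and let
\begin{equation}
 P^{\eta,h}(x):=\eta\delta_{h,x}+\frac{1-\eta}v,\qquad P^0(x):=\frac1v,\qquad x,h\in[v].
\end{equation}
In \emph{asymmetric testing}, the server tests the composite null hypothesis $\{P^{\eta,h}\}_{h\in[v]}$ against $P^0$.
In \emph{symmetric testing}, the distribution is one of the $P^{\eta,h}$ and the server must find $h$.

A mechanism is a classical-to-quantum (CQ) channel $Q=(Q_x)_{x\in[v]}$, where $Q_x$ is the state that the server obtains from a user with input $x$.
Under $P^0$ and $P^{\eta,h}$, respectively, the server holds independent copies of
\begin{equation}
 \omega_0:=\frac1v\sum_xQ_x,\qquad \omega_h:=\eta Q_h+(1-\eta)\omega_0.
\end{equation}
The type-II error exponent in the asymmetric problem and the error exponent in the symmetric problem are~\cite{bjelakovic2005,li2016,nam2025}
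\begin{equation}\label{eq:exponents}
 A_\eta(Q)=\min_hD(\omega_h\Vert\omega_0),\qquad
 S_\eta(Q)=\min_{h\ne h'}C(\omega_h,\omega_{h'}).
\end{equation}
The PUTs $A_\eta[\mathfrak M]$ and $S_\eta[\mathfrak M]$ of a class $\mathfrak M$ of mechanisms are the suprema of these exponents over the class.

\subsection{Privacy--Utility Tradeoffs without Resource Constraints}

A channel is $\epsilon$-QLDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$.
Let $\MQ$ be the class of these channels, with arbitrary output dimension.
The subclass $\MC$ with diagonal outputs consists of the classical $\epsilon$-LDP mechanisms.

\begin{theorem}[{\cite[Thm.~3.3]{yoshida2026}}]\label{thm:yoshida}
For fixed $v\ge2$ and $\eta\in(0,1]$, as $\epsilon\to0$,
\begin{equation}\label{eq:classical}
 A_\eta[\MC]=\frac{\tau_2(v)}{2v^2}\eta^2\epsilon^2+o(\epsilon^2),\qquad
 S_\eta[\MC]=\frac{\tau_2(v)}{4v(v-1)}\eta^2\epsilon^2+o(\epsilon^2).
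\end{equation}
The same formulas hold for $\MQ$ with $\binom v2$ in place of $\tau_2(v)$.
\end{theorem}

\section{Private EACC Protocols with Bounded Local Dimension}\label{sec:model}

We recall the model of Ref.~\cite{jnl2026}.
Each user shares with the server an independent copy of a random variable with distribution $p_G$ on a finite set.
Given its value $g$, they also share a state $\sigma^g_{AS}$ on $\mathbb C^d\otimes\mathbb C^d$.
Neither resource depends on the data.
A user with input $x$ measures $A$ with a positive operator-valued measure (POVM) $\{\Lambda^g_{y|x}\}_{y\in[k]}$ and reports the outcome $y$.

\begin{definition}[{Measurement local differential privacy~\cite{jnl2026}}]
The protocol is $\epsilon$-MLDP if $\Lambda^g_{y|x}\le e^\epsilon\Lambda^g_{y|x'}$ for all $g,y,x,x'$.
\end{definition}

By \cite[Prop.~1]{jnl2026}, this operator inequality is equivalent to privacy against every choice of shared state and server measurement.
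We write $\MS(k,d)$ for the class of these protocols.
A budget of $\ell$ qubit pairs means $d=2^\ell$, with no further condition on the shared state.
A protocol uses no shared randomness if $g$ takes only one value.

The exponents of a protocol are those of the induced CQ channel
\begin{equation}\label{eq:induced}
 Q_x=\bigoplus_{z=(g,y)}\rho_{z|x},\qquad
 \rho_{z|x}:=p_G(g)\Tr_A\bigl[(\Lambda^g_{y|x}\otimes I)\sigma^g_{AS}\bigr].
\end{equation}
Its blocks have size $d\times d$, and MLDP implies $\rho_{z|x}\le e^\epsilon\rho_{z|x'}$.

\begin{theorem}[{\cite[Thm.~4]{jnl2026}}]\label{thm:jnl}
For $v\ge3$, $\eta\in(0,1]$, and $U\in\{A_\eta,S_\eta\}$,
\begin{equation}
 \liminf_{\epsilon\to0}\frac{U[\MS(2,2)]}{U[\MC]}\ge f_0(v):=
 \begin{cases}
 3/2,&v\equiv0\pmod4,\\
 3v/(2v+2),&v\equiv1\pmod4,\\
 3/2-1/v,&v\equiv2\pmod4,\\
 3v(v+1)/[2(v-1)(v+3)],&v\equiv3\pmod4.
 \end{cases}
\end{equation}
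For $U=A_\eta$, this bound is achieved without shared randomness.
\end{theorem}

\section{Summary of Main Results}\label{sec:summary}

Our main theorem expresses the optimal advantage as a ratio of Tur\'an numbers.

\begin{theorem}\label{thm:main}
Fix integers $\ell\ge1$, $k\ge2$, and $v\ge2$, and let $\eta\in(0,1]$ and $U\in\{A_\eta,S_\eta\}$.
Put $N:=2\ell+2$ and
\begin{equation}
 R_\epsilon:=\frac{U[\MS(k,2^\ell)]}{U[\MC]}.
\end{equation}
If $\ell=1$, or $v\le N$, or $N$ divides $v$, then
\begin{equation}\label{eq:exact}
 \lim_{\epsilon\to0}R_\epsilon=\frac{\tau_N(v)}{\tau_2(v)}.
\end{equation}
When $N$ divides $v$, this value is $(2\ell+1)/(\ell+1)$.
For all $\ell$ and $v$,
\begin{equation}\label{eq:sandwich}
 \frac{\tau_N(v)}{\tau_2(v)}\le\liminf_{\epsilon\to0}R_\epsilon
 \le\limsup_{\epsilon\to0}R_\epsilon\le\frac{\tau_N(v)+N/8}{\tau_2(v)},
\end{equation}
and both bounds equal $(2\ell+1)/(\ell+1)+O(\ell/v^2)$.
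\end{theorem}

For one qubit pair, Eq.~\eqref{eq:exact} reads
\begin{equation}\label{eq:qubit}
 \lim_{\epsilon\to0}R_\epsilon=
 \begin{cases}
 3/2-2/v^2,&v\equiv2\pmod4,\\
 3/2,&\text{otherwise}.
 \end{cases}
\end{equation}
Table~\ref{tab:qubit} compares this with Theorem~\ref{thm:jnl}.
Within $\MS(2,2)$, the protocols of Ref.~\cite{jnl2026} are asymptotically optimal exactly when $v=3$ or four divides $v$.

\begin{table}[h]
\caption{High-privacy ratio to the classical PUT with one qubit pair, one bit, and shared randomness.}
\label{tab:qubit}
\begin{ruledtabular}
\begin{tabular}{lccccccccc}
$v$&3&4&5&6&7&8&9&10&$\infty$\\ \hline
Lower bound $f_0(v)$~\cite{jnl2026}&$3/2$&$3/2$&$5/4$&$4/3$&$7/5$&$3/2$&$27/20$&$7/5$&$3/2$\\
Optimal value&$3/2$&$3/2$&$3/2$&$13/9$&$3/2$&$3/2$&$3/2$&$37/25$&$3/2$
\end{tabular}
\end{ruledtabular}
\end{table}

The upper bounds in Theorem~\ref{thm:main} come from the following converse.
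It applies at every privacy level and in every dimension.

\begin{theorem}\label{thm:converse}
For $d\ge1$ and $v\ge2$, let
\begin{equation}\label{eq:bd}
 b_d(v):=\min\left\{\tau_{2d}(v),\ \frac{v^2}2\Bigl(1-\frac1{2\log_2d+2}\Bigr)\right\}.
\end{equation}
Then, for all $k\ge1$, $\epsilon>0$, and $\eta\in(0,1]$,
\begin{align}
 A_\eta[\MS(k,d)]&\le\frac{b_d(v)}{2v^2}\,\eta^2e^\epsilon(e^\epsilon-1)^2,\\
 S_\eta[\MS(k,d)]&\le\frac{b_d(v)}{4v(v-1)}\,\eta^2e^\epsilon(e^\epsilon-1)^2.
\end{align}
\end{theorem}

It also determines the entanglement needed for the full quantum advantage.

\begin{corollary}\label{cor:full}
Let $v\ge3$, $k\ge2$, $\ell\ge1$, and $U\in\{A_\eta,S_\eta\}$.
Then $U[\MS(k,2^\ell)]/U[\MQ]\to1$ as $\epsilon\to0$ if and only if $\ell\ge\lceil v/2\rceil-1$.
In that case, one bit suffices and shared randomness is unnecessary.
\end{corollary}

For even $v$, this saves one qubit pair over the one-bit protocol of \cite[Thm.~3]{jnl2026}.
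For odd $v$, it shows that the number of pairs used there is minimal.

\section{Protocol Construction and Converse Analysis}\label{sec:main}

Sec.~\ref{sec:protocol} constructs the protocols.
Sec.~\ref{sec:reduction} reduces Theorem~\ref{thm:converse} to a variance bound, which is proved in Secs.~\ref{sec:variance} and~\ref{sec:entropy}.
Sec.~\ref{sec:comparison} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:full}.

\subsection{One-Bit Protocols from Translated Simplices}\label{sec:protocol}

\begin{proposition}\label{prop:protocol}
Let $\ell\ge1$ and $N=2\ell+2$.
There are protocols in $\MS(2,2^\ell)$ whose exponents satisfy, as $\epsilon\to0$,
\begin{equation}
 A_\eta=\frac{\tau_N(v)}{2v^2}\eta^2\epsilon^2+O(\epsilon^3),\qquad
 S_\eta=\frac{\tau_N(v)}{4v(v-1)}\eta^2\epsilon^2+O(\epsilon^3).
\end{equation}
Shared randomness can be omitted if $v\le N$.
For $A_\eta$, it can also be omitted if $N$ divides $v$.
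\end{proposition}

\begin{proof}
Let $d=2^\ell$.
The Jordan--Wigner matrices
\begin{equation}
 \gamma_{2j-1}=\sigma_3^{\otimes(j-1)}\otimes\sigma_1\otimes I,\qquad
 \gamma_{2j}=\sigma_3^{\otimes(j-1)}\otimes\sigma_2\otimes I\quad(j\in[\ell]),\qquad
 \gamma_{2\ell+1}=\sigma_3^{\otimes\ell}
\end{equation}
are anticommuting Hermitian unitaries on $\mathbb C^d$.
Hence $(\mathbf r\cdot\bm\gamma)^2=|\mathbf r|^2I$ for $\mathbf r\in\mathbb R^{N-1}$.

Take a regular simplex in $\mathbb R^{N-1}$ with $N$ vertices and unit edges.
Assign the inputs to its vertices as evenly as possible, and translate it so that the assigned points $\mathbf r_1,\ldots,\mathbf r_v$ sum to zero.
Then $|\mathbf r_x|\le1$ and
\begin{equation}\label{eq:simplex}
 v\sum_x|\mathbf r_x|^2=\sum_{x<x'}|\mathbf r_x-\mathbf r_{x'}|^2=\tau_N(v).
\end{equation}
The parties share $d^{-1/2}\sum_j\ket j\ket j$ and a uniformly random permutation $g$ of $[v]$.
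With $\mu:=1-e^{-\epsilon}$, the user measures
\begin{equation}
 \Lambda^g_{y|x}:=\tfrac12\bigl(I+(-1)^y\mu\,\mathbf r_{g(x)}\cdot\bm\gamma\bigr)^T,\qquad y\in[2].
\end{equation}
Each element is at least $(1-\mu)I/2$, so
\begin{equation}
 \Lambda^g_{y|x}\le\Lambda^g_{y|x'}+\frac\mu2I\le\frac1{1-\mu}\Lambda^g_{y|x'}=e^\epsilon\Lambda^g_{y|x'}.
\end{equation}
Thus the protocol is $\epsilon$-MLDP.

By Eq.~\eqref{eq:induced}, $\omega_0$ is maximally mixed and $\omega_h=(I+\eta\mu B_h)\omega_0$, where
$B_h:=\bigoplus_{g,y}(-1)^y\mathbf r_{g(h)}\cdot\bm\gamma$ is traceless.
Let $\tr$ be the normalized trace.
Power-series expansion gives, uniformly in $s\in[0,1]$,
\begin{align}
 D(\omega_h\Vert\omega_0)&=\tfrac12\eta^2\mu^2\tr B_h^2+O(\mu^3),\\
 \Tr\omega_h^s\omega_{h'}^{1-s}&=1-\tfrac12s(1-s)\eta^2\mu^2\tr(B_h-B_{h'})^2+O(\mu^3).
\end{align}
Averaging over $g$ and using Eq.~\eqref{eq:simplex}, we get $\tr B_h^2=\tau_N(v)/v^2$ and $\tr(B_h-B_{h'})^2=\tau_N(v)/\binom v2$ for $h\ne h'$.
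This proves both formulas.

If $v\le N$ or $N$ divides $v$, all the $|\mathbf r_x|$ are equal, so the first trace has the same value when $g$ is fixed.
If $v\le N$, the same is true of the second trace.
\end{proof}

\subsection{Reduction of the Converse to a Variance Bound}\label{sec:reduction}

From now on, $\E$ denotes the average over independent uniform indices $x,x'\in[v]$.
Inside such averages we abbreviate $H_x$ and $H_{x'}$ to $H$ and $H'$, and likewise for other families.

\begin{proposition}[Variance bound]\label{prop:variance}
Let $H_1,\ldots,H_v$ be Hermitian $d\times d$ matrices with $\E H=0$ and $\|H_x-H_{x'}\|\le1$ for all $x,x'$.
Then every state $\rho$ on $\mathbb C^d$ satisfies
\begin{equation}\label{eq:variance}
 \E\Tr\bigl(\rho^{1/2}H\rho^{1/2}H\bigr)\le\frac{b_d(v)}{v^2}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:converse}, given Proposition~\ref{prop:variance}]
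Consider the blocks in Eq.~\eqref{eq:induced}, and let $\bar\rho_z:=\E\rho_{z|x}$.
Privacy gives $e^{-\epsilon}\bar\rho_z\le\rho_{z|x}\le e^\epsilon\bar\rho_z$.
We may therefore restrict each block to the support of $\bar\rho_z$ and write
\begin{equation}
 \rho_{z|x}=\bar\rho_z+(e^\epsilon-1)\bar\rho_z^{1/2}H_{z,x}\bar\rho_z^{1/2},\qquad \E H_{z,x}=0.
\end{equation}
Since $\rho_{z|x}-\rho_{z|x'}\le(1-e^{-\epsilon})\rho_{z|x}\le(e^\epsilon-1)\bar\rho_z$ for all $x,x'$, we have $\|H_{z,x}-H_{z,x'}\|\le1$.
Proposition~\ref{prop:variance} thus applies to each block, padded with zeros if necessary.

For $\omega>0$ with eigenvalues $p_i$ and a Hermitian matrix $\delta$, consider the Bogoliubov--Kubo--Mori form
\begin{equation}
 J_\omega(\delta):=\int_0^\infty\Tr\bigl[\delta(\omega+a)^{-1}\delta(\omega+a)^{-1}\bigr]\,da
 =\sum_{i,j}|\delta_{ij}|^2\,\frac{\log p_i-\log p_j}{p_i-p_j}
 \le\sum_{i,j}\frac{|\delta_{ij}|^2}{\sqrt{p_ip_j}}.
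\end{equation}
Here the quotient is $1/p_i$ if $p_i=p_j$, and the inequality compares the logarithmic and geometric means.
Put $\delta_h:=\omega_h-\omega_0$.
Applying Eq.~\eqref{eq:variance} to the states $\bar\rho_z/\Tr\bar\rho_z$ and using $\sum_z\Tr\bar\rho_z=1$, we obtain
\begin{equation}\label{eq:Jbound}
 \frac1v\sum_hJ_{\omega_0}(\delta_h)\le\eta^2(e^\epsilon-1)^2\,\frac{b_d(v)}{v^2}.
\end{equation}

The integral formula shows that $J_\omega$ is decreasing in $\omega$ and homogeneous of degree $-1$.
For states $\omega,\omega'\ge e^{-\epsilon}\omega_0$, Taylor's formula therefore gives
\begin{equation}\label{eq:Dbound}
 D(\omega'\Vert\omega)=\int_0^1(1-t)J_{\omega+t(\omega'-\omega)}(\omega'-\omega)\,dt
 \le\frac{e^\epsilon}2J_{\omega_0}(\omega'-\omega).
\end{equation}
Let $\bar\omega:=(\omega+\omega')/2$.
By the Golden--Thompson inequality and the Gibbs variational principle,
\begin{equation}
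 -\log\Tr\omega^s\omega'^{\,1-s}\le-\log\Tr e^{s\log\omega+(1-s)\log\omega'}
 \le sD(\bar\omega\Vert\omega)+(1-s)D(\bar\omega\Vert\omega').
\end{equation}
Together with Eq.~\eqref{eq:Dbound}, this yields
\begin{equation}\label{eq:Cbound}
 C(\omega,\omega')\le\frac{e^\epsilon}8J_{\omega_0}(\omega'-\omega).
\end{equation}

All the states $\omega_h$ are at least $e^{-\epsilon}\omega_0$.
Bound each minimum in Eq.~\eqref{eq:exponents} by the corresponding average.
The bound on $A_\eta$ follows from Eqs.~\eqref{eq:Jbound} and~\eqref{eq:Dbound}.
Since $\sum_h\delta_h=0$, we also have $\sum_{h\ne h'}J_{\omega_0}(\delta_h-\delta_{h'})=2v\sum_hJ_{\omega_0}(\delta_h)$.
The bound on $S_\eta$ then follows from Eqs.~\eqref{eq:Jbound} and~\eqref{eq:Cbound}.
\end{proof}

\begin{remark}
The proof uses only the block form of the induced channel and its QLDP property.
Theorem~\ref{thm:converse} therefore also holds for QLDP mechanisms that transmit a $d$-dimensional quantum system together with a classical message of any length.
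\end{remark}

\subsection{Proof of the Variance Bound}\label{sec:variance}

The first term of $b_d(v)$ comes from Euclidean geometry.

\begin{lemma}[Benassi and Malagoli~\cite{benassi2008}]\label{lem:euclid}
If $\mathbf z_1,\ldots,\mathbf z_v\in\mathbb R^{N-1}$ have pairwise distances at most one, then
$\sum_{x<x'}|\mathbf z_x-\mathbf z_{x'}|^2\le\tau_N(v)$.
\end{lemma}

For completeness, Appendix~\ref{app:euclid} gives a short proof.
The second term of $b_d(v)$ comes from the next proposition, which is proved in Sec.~\ref{sec:entropy}.
To a family of Hermitian matrices we associate the map
\begin{equation}
 \Phi(B):=\E\,HBH.
\end{equation}
It is positive, and it is self-adjoint for the Hilbert--Schmidt inner product.
We write $\|\Phi\|$ for its norm on that Hilbert space.

\begin{proposition}[Dimension bound]\label{prop:dimension}
Let $\nu\ge4$ be real, let $\rho>0$ be a state on $\mathbb C^d$, and let $H_1,\ldots,H_v$ be Hermitian matrices with
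\begin{equation}\label{eq:hyp}
 \E H=0,\qquad \|H_x-H_{x'}\|^2\le2+\frac2\nu\ \text{ for all }x,x',\qquad
 \|\Phi\|\le1,\qquad \Phi(\rho^{1/2})=\rho^{1/2}.
\end{equation}
Then $\nu\le2\log_2d+1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Write $\rho=\sum_jp_j\ket j\bra j$.
Since $\sqrt{p_ip_j}\le(p_i+p_j)/2$, the left side of Eq.~\eqref{eq:variance} is at most $\sum_jp_j\,\E\bra jH^2\ket j$.
For fixed $j$, the columns $H_x\ket j$ have a real $j$th entry, so they lie in a real Euclidean space of dimension $2d-1$.
They sum to zero and have pairwise distances at most one.
Lemma~\ref{lem:euclid} gives $\E\bra jH^2\ket j\le\tau_{2d}(v)/v^2$, which proves the first bound.

For $d\le2$ we have $2d=2\log_2d+2$, so the second bound follows from the first and Eq.~\eqref{eq:turan}.
Let $d\ge3$, and put $\nu_d:=2\log_2d+1>4$.
The left side of Eq.~\eqref{eq:variance} is at most $\lambda:=\|\Phi\|$.
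It suffices to show that $\lambda\le\nu_d/(2\nu_d+2)$.
Suppose otherwise, and choose $\nu>\nu_d$ with $1/\lambda\le2+2/\nu$.

Since $\Phi$ commutes with taking adjoints, it has a Hermitian eigenvector $B$ with $\Tr B^2=1$ and eigenvalue $\pm\lambda$.
Splitting $B$ into positive and negative parts gives $|\Tr B\Phi(B)|\le\Tr|B|\Phi(|B|)$.
Hence $\Phi(|B|)=\lambda|B|$.
This equation forces each $H_x|B|H_x$ to be supported in the support of $|B|$, so that support is invariant under every $H_x$.
On this subspace, the matrices $\lambda^{-1/2}H_x$ and the state $B^2$ satisfy Eq.~\eqref{eq:hyp}.
Proposition~\ref{prop:dimension} gives $\nu\le\nu_d$, a contradiction.
\end{proof}

\subsection{A Dimension Bound from Entropy Growth}\label{sec:entropy}

We now prove Proposition~\ref{prop:dimension} and assume Eq.~\eqref{eq:hyp} throughout.
The following example motivates the argument.
Take $\nu$ anticommuting Hermitian unitaries and apply them at random times to half of a maximally entangled state.
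Record the parity of the number of applications in an extra qubit.
The resulting state encodes, for each unitary, whether it was applied an odd number of times.
Its entropy therefore tends to $\nu\log2$, and this cannot exceed $\log(2d^2)$.
We show that a similar process produces at least this much entropy for every family satisfying Eq.~\eqref{eq:hyp}.

\subsubsection{Weighted Observables and Approximate Anticommutation}

Work in an eigenbasis of $\rho$, with eigenvalues $p_i$, and set $u_{ij}:=\frac14\log(p_i/p_j)$.
For a real function $f$ of a real variable $u$, define a matrix $H_x[f]$ and a mean $\av f$ by
\begin{equation}
 H_x[f]_{ij}:=f(u_{ij})(H_x)_{ij},\qquad
 \av f:=\E\sum_{i,j}\sqrt{p_ip_j}\,|H_{ij}|^2f(u_{ij}).
\end{equation}
We have $\av1=\Tr\rho^{1/2}\Phi(\rho^{1/2})=1$.
Thus $\av\cdot$ is the mean under a finitely supported probability measure, which is symmetric under $u\mapsto-u$.
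We use the functions
\begin{equation}
 \fc:=\cosh u,\qquad \fs:=\sinh u,\qquad \fC:=\cosh2u,\qquad \fS:=\sinh2u.
\end{equation}
If $\rho$ is maximally mixed, only $u=0$ occurs.

Let $\mathcal V$ be the real Hilbert space of $v$-tuples of $d\times d$ matrices, with inner product $\av{F,G}:=\re\E\Tr F_x^\dagger G_x$.
We identify a function $f$ with the tuple $(\rho^{1/4}H_x[f]\rho^{1/4})_x$, so that $\av{f,g}=\av{fg}$.
For example, $1$, $e^u$, and $e^{-u}$ correspond to $\rho^{1/4}H_x\rho^{1/4}$, $\rho^{1/2}H_x$, and $H_x\rho^{1/2}$.
Let $\Phi$ act on each component of a tuple, and define the self-adjoint operators
\begin{equation}
 K:=\frac\nu2(\mathrm{id}+\Phi),\qquad T_t:=e^{-tK}\quad(t\ge0).
\end{equation}
Then $0\le K\le\nu$ and $0\le T_t\le1$.
Even functions give Hermitian tuples and odd functions give anti-Hermitian tuples.
Since $T_t$ preserves both types,
\begin{equation}\label{eq:parity}
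 \av{f,T_tg}=0\qquad\text{if $f$ is even and $g$ is odd.}
\end{equation}

The diameter constraint makes the $H_x$ nearly anticommute on average, in the following two senses.

\begin{lemma}\label{lem:slow}
We have
\begin{align}
 \av{1,K1}&\le1-3\nu\av{\fc-1},\label{eq:slow1}\\
 \av{\fc,K\fc}&\le\av{\fc^2}-(\nu-1)\av{\fs^2}.\label{eq:slow2}
\end{align}
\end{lemma}

The proof, in Appendix~\ref{app:slow}, is a fourth-moment calculation.
The two subtracted terms will compensate for the losses that occur when $\rho$ is not maximally mixed.

\subsubsection{Entropy Production}

On $\mathbb C^d\otimes\mathbb C^d\otimes\mathbb C^2$, define
\begin{equation}
 L_x:=\rho^{1/4}H_x\rho^{-1/4}\otimes I\otimes\sigma_1,\qquad
 \ket\psi:=\sum_j\sqrt{p_j}\,\ket j\ket j\ket0,
\end{equation}
where $\sigma_3\ket0=\ket0$.
The identity $\Phi(\rho^{1/2})=\rho^{1/2}$ gives $\E L^\dagger L=I$.
Hence
\begin{equation}\label{eq:flow}
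 \frac{d\chi_t}{dt}=\frac\nu2\bigl(\E L\chi_tL^\dagger-\chi_t\bigr),\qquad \chi_0=\ket\psi\bra\psi,
\end{equation}
defines a family of states.
The conjugation by $\rho^{1/4}$ is the usual way to impose detailed balance on a quantum Markov semigroup~\cite{fagnola2010}.

For $q\in[0,1]$, define the nonnegative even functions
\begin{equation}\label{eq:aw}
 a_q:=\frac{1+(1-q^2)\fS^2}{\fC},\qquad w_q:=\frac{q^2\,\fs\,\fS}{1+(1-q^2)\fS^2}.
\end{equation}
For even real functions $\zeta$ and $\xi$, let
\begin{equation}\label{eq:G}
 \mathcal G_{t,q}(\zeta,\xi):=2\av{\zeta,T_t(\fc+w_q+q\xi)}-\av{\fC\zeta^2}-\av{a_q\xi^2}.
\end{equation}

\begin{lemma}\label{lem:production}
For $t>0$ and any even real functions $\zeta_q,\xi_q$ of $u$ that depend continuously on $q\in[0,1]$,
\begin{equation}
 \frac d{dt}\Ent(\chi_t)\ge\nu\int_0^1\mathcal G_{t,q}(\zeta_q,\xi_q)\,dq.
\end{equation}
\end{lemma}

Appendix~\ref{app:production} proves this with a variational formula of the type introduced by Kosaki for the relative entropy~\cite{kosaki1986}.
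It remains to choose the test functions.

\begin{lemma}\label{lem:integral}
Let $r:=e^{-t}$, $\beta:=(1-q^2r^2)^{-1}$, and $\vartheta:=\tanh^2u$, and set
\begin{equation}\label{eq:tests}
 \zeta_{t,q}:=r\beta(1-\vartheta),\qquad \xi_{t,q}:=qr^2\bigl[\beta(1+\vartheta)-w_q\bigr].
\end{equation}
If $\nu\ge4$, then $\mathcal G_{t,q}(\zeta_{t,q},\xi_{t,q})$ is bounded below on $(0,\infty)\times[0,1]$ by an integrable function whose integral is at least $\log2$.
\end{lemma}

The proof, in Appendix~\ref{app:integral}, uses only Lemma~\ref{lem:slow} and $K\ge0$.

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
The entropy of $\chi_t$ is continuous, vanishes at $t=0$, and never exceeds $\log(2d^2)$.
Integrating Lemma~\ref{lem:production} over $t>0$ with the functions of Lemma~\ref{lem:integral} gives $\log(2d^2)\ge\nu\log2$.
\end{proof}

This completes the proofs of Proposition~\ref{prop:variance} and Theorem~\ref{thm:converse}.

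\subsection{Comparison with the Classical and Unrestricted PUTs}\label{sec:comparison}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding zero POVM elements embeds $\MS(2,2^\ell)$ in $\MS(k,2^\ell)$.
Proposition~\ref{prop:protocol}, Theorem~\ref{thm:converse}, and Eq.~\eqref{eq:classical} therefore give
\begin{equation}
 \frac{\tau_N(v)}{\tau_2(v)}\le\liminf_{\epsilon\to0}R_\epsilon
 \le\limsup_{\epsilon\to0}R_\epsilon\le\frac{b_{2^\ell}(v)}{\tau_2(v)}.
\end{equation}
If $\ell=1$, then $b_2(v)\le\tau_4(v)$.
If $v\le N$, then $b_{2^\ell}(v)\le\binom v2=\tau_N(v)$.
In every case, Eq.~\eqref{eq:turan} gives
\begin{equation}
 b_{2^\ell}(v)\le\frac{v^2}2\Bigl(1-\frac1N\Bigr)=\tau_N(v)+\frac{s(N-s)}{2N}.
\end{equation}
The last term is at most $N/8$, and it vanishes if $N$ divides $v$.
This proves Eqs.~\eqref{eq:exact} and~\eqref{eq:sandwich}.
The stated values, including Eq.~\eqref{eq:qubit}, follow from Eq.~\eqref{eq:turan} and $2(1-1/N)=(2\ell+1)/(\ell+1)$.
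\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
The condition on $\ell$ is equivalent to $v\le N$.
If it holds, Proposition~\ref{prop:protocol} gives a one-bit protocol without shared randomness that attains the coefficient $\binom v2$ in Theorem~\ref{thm:yoshida}.
If $v>N$, then $b_{2^\ell}(v)\le\frac{v^2}2(1-\frac1N)<\binom v2$, and Theorem~\ref{thm:converse} keeps the limiting ratio below one.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the two testing problems considered here, $\ell$ entangled qubit pairs per user raise the optimal high-privacy exponent by a factor of $2-1/(\ell+1)$ on large alphabets.
A maximally entangled state and one bit of communication achieve this factor.
Since the converse holds in every dimension, coming within $\delta$ of the unrestricted factor $2$ on large alphabets requires local dimension at least $2^{1/\delta-1}$.

Some cases remain open.
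For $\ell\ge2$ and $v>2\ell+2$ not divisible by $2\ell+2$, we locate the optimal ratio only within the interval of length $O(\ell/v^2)$ in Eq.~\eqref{eq:sandwich}.
We do not know the large-alphabet optimum when $d$ is not a power of two.
Finally, our improvement on $f_0(v)$ uses shared randomness in both tasks.
For asymmetric testing with one pair, one bit, and no shared randomness, the optimal ratio lies between $f_0(v)$ and the value in Eq.~\eqref{eq:qubit}.
These agree when $v=3$ or four divides $v$, and they differ by $O(1/v)$ otherwise.

\appendix

\section{Proof of Lemma~\ref{lem:euclid}}\label{app:euclid}

The claim is immediate for $v\le N$, so let $a:=\lfloor v/N\rfloor\ge1$.
The symmetric matrix $M_{xx'}:=1-|\mathbf z_x-\mathbf z_{x'}|^2$ has entries in $[0,1]$ and unit diagonal.
Its quadratic form vanishes on the subspace $\{y\in\mathbb R^v:\sum_xy_x=0,\ \sum_xy_x\mathbf z_x=0\}$, which has codimension at most $N$.
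Hence $M$ has at most $N$ positive eigenvalues.

We rescale $M$ in the manner of the Fan--Hoffman rank bound~\cite{fan1954}.
Put $d_x:=\sum_{x'}M_{xx'}^2$ and $\widetilde M_{xx'}:=M_{xx'}/\sqrt{d_xd_{x'}}$.
Using $2/(d_xd_{x'})\le d_x^{-2}+d_{x'}^{-2}$, we get $\Tr\widetilde M^2\le\sum_x1/d_x=\Tr\widetilde M$.
The matrix $\widetilde M$ also has at most $N$ positive eigenvalues, so $(\Tr\widetilde M)^2\le N\Tr\widetilde M^2$.
It follows that
\begin{equation}\label{eq:rank}
 \sum_x\frac1{d_x}\le N.
\end{equation}

Let $\varphi$ be the convex function on $[1,\infty)$ that interpolates $m\mapsto1/m$ linearly between consecutive integers.
Write the row sum $e_x:=\sum_{x'}M_{xx'}$ as $m+f$, with $m\ge1$ an integer and $0\le f<1$.
Since the entries lie in $[0,1]$, we have $d_x\le m+f^2$.
Moreover,
\begin{equation}
 m(m+1)-(m+f^2)(m+1-f)=f(1-f)(m-f)\ge0.
\end{equation}
Therefore, using convexity in the last step,
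\begin{equation}
 \frac1{d_x}\ge\frac{m+1-f}{m(m+1)}=\varphi(e_x)\ge\frac{2a+1-e_x}{a(a+1)}.
\end{equation}
By Eq.~\eqref{eq:rank}, $\sum_xe_x\ge(2a+1)v-a(a+1)N$.
The right side equals $\sum_jv_j^2$, because the class sizes in Eq.~\eqref{eq:turan} lie in $\{a,a+1\}$.
Thus $\sum_{x<x'}|\mathbf z_x-\mathbf z_{x'}|^2=\frac12(v^2-\sum_xe_x)\le\tau_N(v)$. \qed

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

Put $\Delta:=H-H'$, so that $\|\Delta\|^2\le2+2/\nu$.
In the expansions below, every term that is linear in $H$ or in $H'$ has zero average.

\subsection{Proof of Eq.~\eqref{eq:slow1}}

Let $Y:=\rho^{1/8}H\rho^{1/8}$ and $B:=\rho^{1/4}\Delta\rho^{1/4}$.
Then $\E\Tr B^2=2$, and the Cauchy--Schwarz inequality gives
\begin{equation}
 \E\Tr(Y-Y')^4=\E\Tr(B\Delta B\Delta)\le2\Bigl(2+\frac2\nu\Bigr).
\end{equation}
On the other hand,
\begin{equation}
 \E\Tr(Y-Y')^4=2\,\E\Tr Y^4+4\Tr(\E Y^2)^2+2\,\E\Tr(YY'YY').
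\end{equation}
The last average equals $\av{1,\Phi1}$.
By convexity and Cauchy--Schwarz,
\begin{equation}
 \E\Tr Y^4\ge\Tr(\E Y^2)^2\ge\bigl(\E\Tr\rho^{1/2}Y^2\bigr)^2
 =\bigl(\E\Tr\rho^{3/4}H\rho^{1/4}H\bigr)^2=\av{\fc}^2.
\end{equation}
Hence $\av{1,\Phi1}\le2+2/\nu-3\av\fc^2$.
It follows that $\av{1,K1}\le1-\frac{3\nu}2(\av\fc^2-1)\le1-3\nu\av{\fc-1}$.

\subsection{Proof of Eq.~\eqref{eq:slow2}}

Let $M:=HH'+H'H$ and $V:=\E\Tr\rho H^2=\av\fC=1+2\av{\fs^2}$.
Since $\Delta^2=H^2+H'^2-M$ and $\E\Tr\rho\Delta^2=2V$,
\begin{equation}
 2V\Bigl(2+\frac2\nu\Bigr)\ge\E\Tr\rho\Delta^4
 =\E\Tr\rho(H^2+H'^2)^2+\E\Tr\rho M^2\ge4V^2+\E\Tr\rho M^2.
\end{equation}
Write $R:=\rho^{1/2}$.
Then
\begin{equation}
 \E\Tr\rho M^2\ge\E\Tr(RMRM)=2\,\E\Tr(RHH'RH'H)+2\,\E\Tr(RHH'RHH').
\end{equation}
The first average on the right is $\Tr\Phi(R)^2=1=\av{e^{-u},e^u}$.
The second is therefore real, and it equals $\av{e^{-u},\Phi e^u}$.
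Combining the two displays and using $V\ge1$,
\begin{equation}
 \av{e^{-u},Ke^u}\le\frac\nu4\,\E\Tr\rho M^2\le V-\nu V(V-1)\le1-2(\nu-1)\av{\fs^2}.
\end{equation}
The left side is $\av{\fc,K\fc}-\av{\fs,K\fs}$, and $\av{\fs,K\fs}\le\nu\av{\fs^2}$.
Thus $\av{\fc,K\fc}\le1-(\nu-2)\av{\fs^2}=\av{\fc^2}-(\nu-1)\av{\fs^2}$. \qed

\section{Proof of Lemma~\ref{lem:production}}\label{app:production}

\subsection{Marginals and Correlations}

Let $\widehat H:=\rho^{1/4}H\rho^{-1/4}=H[e^u]$.
We have $\E\widehat H\rho\widehat H^\dagger=\rho^{1/4}\Phi(\rho^{1/2})\rho^{1/4}=\rho$, and Eq.~\eqref{eq:flow} acts trivially on the second tensor factor.
Hence both $d$-dimensional marginals of $\chi_t$ equal $\rho$ for all $t$.

For any matrices $F$ and $G$,
\begin{equation}
 \E L^\dagger(F\otimes G^T\otimes\sigma_3)L=-\bigl(\E\widehat H^\dagger F\widehat H\bigr)\otimes G^T\otimes\sigma_3,\qquad
 \rho^{1/4}\bigl(\E\widehat H^\dagger F\widehat H\bigr)\rho^{1/4}=\Phi(\rho^{1/4}F\rho^{1/4}).
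\end{equation}
In the Heisenberg picture, the matrix $\rho^{1/4}F\rho^{1/4}$ therefore evolves with generator $-K$.
Since $\bra\psi F\otimes G^T\otimes\sigma_3\ket\psi=\Tr(\rho^{1/2}F\rho^{1/2}G)$, we obtain
\begin{equation}\label{eq:correlation}
 \Tr\chi_t(F\otimes G^T\otimes\sigma_3)=\Tr\bigl[\rho^{1/4}G\rho^{1/4}\,e^{-tK}(\rho^{1/4}F\rho^{1/4})\bigr].
\end{equation}

\subsection{A Variational Lower Bound}

For $t>0$, the state $\chi_t$ is a Poisson mixture of all iterates of $\chi\mapsto\E L\chi L^\dagger$ applied to $\chi_0$.
Its support is thus independent of $t>0$ and invariant under each $L_x$.
In particular, its entropy is continuously differentiable for $t>0$.
Let $\lambda_a$ be its positive eigenvalues, and take matrix elements in an eigenbasis.
Using $\E L^\dagger L=I$,
\begin{equation}\label{eq:derivative}
 \frac d{dt}\Ent(\chi_t)=\frac\nu2\,\E\sum_{a,b}|L_{ab}|^2\lambda_b\log\frac{\lambda_b}{\lambda_a}.
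\end{equation}
For $p,p'>0$, put $m_q(p,p'):=\frac{1+q}2p+\frac{1-q}2p'$.
Direct integration gives
\begin{equation}\label{eq:logint}
 \log\frac p{p'}=\int_{-1}^1\Bigl(\frac p{m_q(p,p')}-1\Bigr)\frac{dq}{1-q}.
\end{equation}
Let $\theta:=\fS/\fC$, and abbreviate $m_q:=m_q(e^{-2u},e^{2u})=\fC(1-q\theta)$.
Since $\av u=0$, Eq.~\eqref{eq:logint} implies $\int_{-1}^1(\av{e^{-2u}/m_q}-1)\,dq/(1-q)=0$.
Insert Eq.~\eqref{eq:logint} into Eq.~\eqref{eq:derivative} and subtract this vanishing integral.
The result is
\begin{equation}\label{eq:Fq}
 \frac d{dt}\Ent(\chi_t)=\frac\nu2\int_{-1}^1\bigl(\mathcal F_q-\av{e^{-2u}/m_q}\bigr)\frac{dq}{1-q},\qquad
 \mathcal F_q:=\E\sum_{a,b}\frac{|L_{ab}|^2\lambda_b^2}{m_q(\lambda_b,\lambda_a)}.
\end{equation}
For any operators $W_x$, completing the square in each matrix element gives
\begin{equation}\label{eq:kosaki}
 \mathcal F_q\ge\E\Bigl[2\re\Tr\chi_tW^\dagger L-\frac{1+q}2\Tr\chi_tW^\dagger W-\frac{1-q}2\Tr\chi_tWW^\dagger\Bigr].
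\end{equation}
Matrix elements of $W$ with an index outside the support contribute nonpositive terms to the right side, because $L$ preserves the support.

\subsection{Choice of the Test Operators}

For a real function $f$ and an even real function $g$, take
\begin{equation}
 W_x:=H_x[f]\otimes I\otimes\sigma_1+I\otimes H_x[g]^T\otimes\sigma_1\sigma_3.
\end{equation}
The cross terms of $W^\dagger W$ are $H[f]\otimes H[g]^T\otimes\sigma_3$ and its adjoint.
Those of $WW^\dagger$ are the same with the opposite sign.
The cross term of $W^\dagger L$ is $H[e^u]\otimes H[g]^T\otimes\sigma_3$.
We evaluate these by Eq.~\eqref{eq:correlation}.
All other terms depend only on the marginals, and we evaluate them using $p_i=\sqrt{p_ip_j}\,e^{2u_{ij}}$ and $p_j=\sqrt{p_ip_j}\,e^{-2u_{ij}}$.
Equation~\eqref{eq:kosaki} becomes
\begin{equation}\label{eq:fg}
 \mathcal F_q\ge2\av{fe^{-u}}-\av{m_qf^2}-\av{\fC g^2}+2\av{g,T_t(e^u-qf)}.
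\end{equation}

For $q<0$, set $\zeta_q:=\zeta_{-q}$, $\xi_q:=-\xi_{-q}$, and $a_q:=a_{-q}$.
Choose
\begin{equation}
 g:=(1-q)\zeta_q,\qquad f:=\frac{e^{-u}}{m_q}-(1-q)(1+q\theta)\xi_q.
\end{equation}
We have $m_q(1+q\theta)=\fC(1-q^2\theta^2)=a_q$, and odd functions have mean zero.
Hence
\begin{equation}
 2\av{fe^{-u}}-\av{m_qf^2}=\av{e^{-2u}/m_q}-(1-q)^2\av{a_q\xi_q^2}.
\end{equation}
Next, $e^um_q-qe^{-u}=(1-q)\fC e^u$, so
\begin{equation}
 e^u-qf=(1-q)\Bigl[\frac{e^u}{1-q\theta}+q(1+q\theta)\xi_q\Bigr].
\end{equation}
By Eq.~\eqref{eq:parity}, only the even part of this function contributes to Eq.~\eqref{eq:fg}.
Consequently,
\begin{equation}
 \frac{\mathcal F_q-\av{e^{-2u}/m_q}}{1-q}\ge(1-q)\left[
 2\Bigl\langle\zeta_q,T_t\Bigl(\frac{\fc+q\theta\fs}{1-q^2\theta^2}+q\xi_q\Bigr)\Bigr\rangle
 -\av{\fC\zeta_q^2}-\av{a_q\xi_q^2}\right].
\end{equation}
For $0<q<1$, add this inequality to the one for $-q$.
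Since $\theta\fc-\fs=\fs/\fC$,
\begin{equation}
 \frac{(1-q)(\fc+q\theta\fs)+(1+q)(\fc-q\theta\fs)}{2(1-q^2\theta^2)}
 =\frac{\fc-q^2\theta\fs}{1-q^2\theta^2}=\fc+\frac{q^2\theta\fs}{a_q}=\fc+w_q.
\end{equation}
The two right sides therefore sum to $2\mathcal G_{t,q}(\zeta_q,\xi_q)$.
Substitution into Eq.~\eqref{eq:Fq} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:integral}}\label{app:integral}

Write $\iint$ for integration over $t>0$ and $q\in[0,1]$.
Set
\begin{equation}
 \alpha:=\av{\fs^2}\ge0,\qquad \kappa:=\av{1-1/\fc}\ge0.
\end{equation}
Note that $1-\vartheta=\fc^{-2}$ and $1+\vartheta=\fC\fc^{-2}$.
Since $\fc\ge1$, we have $\kappa\le\av{\fc-1}$ and $\kappa\le\av\vartheta$.
The arithmetic--geometric mean inequality in the denominator of $w_q$ gives
\begin{equation}\label{eq:wbound}
 0\le w_q\le\frac{q^2|\fs|}{2\sqrt{1-q^2}}\qquad(q<1).
\end{equation}

For the functions in Eq.~\eqref{eq:tests},
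\begin{equation}
 \fc+w_q+q\xi_{t,q}=\fc+\frac{w_q}\beta+q^2r^2\beta(1+\vartheta),\qquad
 \xi_{t,q}^2\le q^2r^4\bigl[\beta^2(1+\vartheta)^2+w_q^2\bigr].
\end{equation}
Thus $\mathcal G_{t,q}(\zeta_{t,q},\xi_{t,q})\ge I_1+I_2-I_3$, where
\begin{align}
 I_1&:=2r\av{\fc^{-2},T_t(\beta\fc+w_q)},\\
 I_2&:=r^2\beta^2\bigl[2q^2r\av{1-\vartheta,T_t(1+\vartheta)}-\av{\fC(1-\vartheta)^2}-q^2r^2\av{a_q(1+\vartheta)^2}\bigr],\\
 I_3&:=q^2r^4\av{a_qw_q^2}.
\end{align}

All sums over $m$ below run over odd positive integers.
We use the expansions
\begin{equation}\label{eq:series}
 r\beta=\sum_mq^{m-1}r^m,\qquad q^2r^4\beta^2=\sum_m\frac{m-1}2\,q^{m-1}r^{m+1},
\end{equation}
the sums $\sum_m1/[m(m+1)]=\log2$ and $\sum_mm^{-2}=\pi^2/8$, and three sums evaluated by partial fractions:
\begin{align}
 c_1&:=\sum_m\frac2{m(m+1)^2}=2\log2-\frac{\pi^2}{12},\\
 c_2&:=\iint2t\,q^2r^4\beta^2=\sum_m\frac{m-1}{m(m+1)^2}=\frac{\pi^2}{12}-\log2,\\
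 c_3&:=\iint4(1-q^2)q^2r^4\beta^2=\sum_m\frac{4(m-1)}{m(m+1)(m+2)}=6-8\log2.
\end{align}

\subsection{The Term $I_1$}

The term $I_1$ is integrable because $\iint r\beta<\infty$.
Let $\bar w_1:=\int_0^1w_q\,dq$, and let $\bar w_m:=0$ for $m\ge3$.
Equation~\eqref{eq:wbound} gives $0\le\bar w_1\le\pi|\fs|/8$, and Eq.~\eqref{eq:series} gives
\begin{equation}\label{eq:I1sum}
 \iint I_1=\sum_m\frac2m\bigl\langle\fc^{-2},(K+m)^{-1}(\fc+\bar w_m)\bigr\rangle.
\end{equation}
Fix $m$, and put $P:=K+m$ and $y_\pm:=\frac12(\fc+\bar w_m\pm\fc^{-2})$.
The inner product in Eq.~\eqref{eq:I1sum} equals $\av{y_+,P^{-1}y_+}-\av{y_-,P^{-1}y_-}$.
For the first term, use $\av{y_+,P^{-1}y_+}\ge2\av{y_+,z}-\av{z,Pz}$ with $z=\fc/(m+1)$, and then apply Eq.~\eqref{eq:slow2}.
For the second, use $P^{-1}\le1/m$.
The inner product is therefore at least
\begin{equation}\label{eq:resolvent}
 \frac{1-\kappa+\av{\fc\,\bar w_m}}{m+1}+\frac{(\nu-1)\alpha}{(m+1)^2}
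 -\frac{\av{(\fc-\fc^{-2}+\bar w_m)^2}}{4m}.
\end{equation}
For $m=1$, the terms of Eq.~\eqref{eq:resolvent} that involve $\bar w_1$ sum to
\begin{equation}
 \tfrac12\av{\fc^{-2}\bar w_1}-\tfrac14\av{\bar w_1^2}\ge-\frac{\pi^2}{256}\,\alpha.
\end{equation}
Also, $\av{(\fc-\fc^{-2})^2}=\av{\fs^2+1-2\fc^{-1}+\fc^{-4}}\le\alpha+\kappa$.
Summing over $m$ gives
\begin{equation}\label{eq:I1}
 \iint I_1\ge2(1-\kappa)\log2+c_1(\nu-1)\alpha-\frac{\pi^2}{16}(\alpha+\kappa)-\frac{\pi^2}{128}\,\alpha.
\end{equation}

\subsection{The Terms $I_2$ and $I_3$}

Convexity of the exponential gives $T_t\ge r[1+t(1-K)]$.
By Eq.~\eqref{eq:slow1} and $T_t\le1$,
\begin{equation}
 \av{1-\vartheta,T_t(1+\vartheta)}=\av{1,T_t1}-\av{\vartheta,T_t\vartheta}\ge r(1+3\nu t\kappa)-\av{\vartheta^2}.
\end{equation}
The other two means in $I_2$ are computed from
\begin{equation}
 \fC(1-\vartheta)^2=1-\vartheta^2,\qquad
 a_q(1+\vartheta)^2=1-\vartheta^2+4(1-q^2)(2\fs^2-\vartheta).
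\end{equation}
After these substitutions, the coefficient of $\av{\vartheta^2}$ is $r^2\beta^2[1-q^2+q^2(1-r)^2]\ge0$.
Dropping that term and using $\av\vartheta\ge\kappa$, we find
\begin{equation}
 I_2\ge\underline I_2:=-r^2\beta+q^2r^4\beta^2\bigl[6\nu t\kappa-4(1-q^2)(2\alpha-\kappa)\bigr].
\end{equation}
This lower bound is integrable, and
\begin{equation}\label{eq:I2}
 \iint\underline I_2=-\log2+3\nu c_2\kappa-c_3(2\alpha-\kappa).
\end{equation}
Finally, $a_qw_q=q^2\fs\fS/\fC\le q^2|\fs|$.
With Eq.~\eqref{eq:wbound}, this gives
\begin{equation}\label{eq:I3}
 \iint I_3\le\frac\alpha8\int_0^1\frac{q^6\,dq}{\sqrt{1-q^2}}=\frac{5\pi}{256}\,\alpha.
\end{equation}

\subsection{Combining the Estimates}

By Eqs.~\eqref{eq:I1}, \eqref{eq:I2}, and~\eqref{eq:I3},
\begin{equation}
 \iint(I_1+\underline I_2-I_3)\ge\log2
 +\alpha\Bigl[c_1(\nu-1)-2c_3-\frac{9\pi^2}{128}-\frac{5\pi}{256}\Bigr]
 +\kappa\Bigl[3\nu c_2+c_3-2\log2-\frac{\pi^2}{16}\Bigr].
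\end{equation}
Both brackets increase with $\nu$.
At $\nu=4$ they equal, respectively,
\begin{align}
 22\log2-12-\frac{41\pi^2}{128}-\frac{5\pi}{256}&>15.249-12-3.162-0.062>0,\\
 6+\frac{15\pi^2}{16}-22\log2&>6+9.252-15.250>0.
\end{align}
Since $\alpha,\kappa\ge0$, the integral is at least $\log2$ for every $\nu\ge4$. \qed

\begin{thebibliography}{99}

\bibitem{kasiviswanathan2011}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, What can we learn privately?, SIAM J. Comput. \textbf{40}, 793 (2011).

\bibitem{duchi2013}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, Local privacy and statistical minimax rates, in \emph{Proc. 54th IEEE Symposium on Foundations of Computer Science} (2013), p.~429.

\bibitem{yoshida2020}
Y.~Yoshida and M.~Hayashi, Classical mechanism is optimal in classical-quantum differentially private mechanisms, in \emph{Proc. IEEE International Symposium on Information Theory} (2020).

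\bibitem{nam2025}
S.-H. Nam, H.-Y. Park, S.-H. Lee, and J.~Bae, Quantum advantage in locally differentially private hypothesis testing, arXiv:2501.10152.

\bibitem{yoshida2026}
Y.~Yoshida, Optimal quantum locally differentially private mechanisms in the high-privacy regime, arXiv:2605.27278.

\bibitem{jnl2026}
J.-H. Jung, S.-H. Nam, and S.-H. Lee, Quantum advantage in privacy-preserving hypothesis testing via entanglement-assisted classical communication, arXiv:2611.34029.

\bibitem{fickus2025}
M.~Fickus, E.~Gomez-Leos, and J.~W. Iverson, Radon--Hurwitz Grassmannian codes, IEEE Trans. Inf. Theory \textbf{71} (2025).

\bibitem{lim2022}
T.~Lim and R.~J. McCann, Geometrical bounds for variance and recentered moments, Math. Oper. Res. \textbf{47}, 286 (2022).

\bibitem{witsenhausen1974}
H.~S. Witsenhausen, On the maximum of the sum of squared distances under a diameter constraint, Amer. Math. Monthly \textbf{81}, 1100 (1974).

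\bibitem{benassi2008}
C.~Benassi and F.~Malagoli, The sum of squared distances under a diameter constraint, in arbitrary dimension, Arch. Math. \textbf{90}, 471 (2008).

\bibitem{slofstra2011}
W.~Slofstra, Lower bounds on the entanglement needed to play XOR non-local games, arXiv:1007.2248.

\bibitem{ostrev2018}
D.~Ostrev and T.~Vidick, Entanglement of approximate quantum strategies in XOR games, arXiv:1609.01652.

\bibitem{regev2019}
O.~Regev and T.~Vidick, Bounds on dimension reduction in the nuclear norm, arXiv:1901.09480.

\bibitem{bjelakovic2005}
I.~Bjelakovi\'c, J.-D. Deuschel, T.~Kr\"uger, R.~Seiler, R.~Siegmund-Schultze, and A.~Szko{\l}a, A quantum version of Sanov's theorem, Commun. Math. Phys. \textbf{260}, 659 (2005).

\bibitem{li2016}
K.~Li, Discriminating quantum states: The multiple Chernoff distance, Ann. Statist. \textbf{44}, 1661 (2016).

\bibitem{fagnola2010}
F.~Fagnola and V.~Umanit\`a, Generators of KMS symmetric Markov semigroups on $\mathcal B(\mathsf h)$: Symmetry and quantum detailed balance, Commun. Math. Phys. \textbf{298}, 523 (2010).

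\bibitem{kosaki1986}
H.~Kosaki, Relative entropy of states: A variational expression, J. Operator Theory \textbf{16}, 335 (1986).

\bibitem{fan1954}
K.~Fan and A.~J. Hoffman, Lower bounds for the rank and location of the eigenvalues of a matrix, Natl. Bur. Stand. Appl. Math. Ser. \textbf{39}, 117 (1954).

\end{thebibliography}

\end{document}
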